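# Playing against Hedge in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedge is a standard model of a player who learns which of $N$ targets to attack. We study an adversary who has an integer penalty budget $k$ per round and whose gain need not equal the player's loss. The game is fixed, the horizon $T$ is known and tends to infinity, and the learning rate satisfies $\eta\to0$ and $\eta T\to\infty$. We prove that in every security game the adversary's gain per round exceeds the Stackelberg value by at most $\rho(k)$ times the largest interception reward, where $\rho(k)=\zeta+k(1-\zeta)^2/2$ and $\zeta$ is the largest root of $\zeta=1-e^{-k\zeta}$. This constant is best possible for every $k$, and $\rho(1)=1/2$. For a unit budget we also show that an explicit area formula gives the optimum within a factor of 6 in generic security games with nonnegative gains. If the budget is one and all targets have the same value to the player, we find the optimum exactly, for arbitrary affine gains, by means of a maximum weight arborescence.

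## Keywords

Hedge Algorithm, Adversary, Security Game, Network Interdiction, Stackelberg Value, Rotating Scheme, Arborescence

## 1. Introduction

In network interdiction an attacker repeatedly selects a target, while a defender distributes limited resources over the targets. Anagnostou and Lambrou [1] have modeled the attacker as a *player* guided by Hedge, and the defender as an *adversary* with one unit of penalty per round. Their adversary gains exactly what the player loses. In most applications, however, the two sides value the targets differently. The adversary may then let the player succeed for a while, in order to collect more later. This paper determines how much such planning can be worth.

In Section 2 we formulate the problem for long games and slowly adapting weights, and in Section 3 we pass to continuous time. In Section 4 we solve the problem exactly for a unit budget and options of equal value. In Section 5 we allow unequal values, bound the optimum by an area, and give conditions under which a single rotation of the penalty is nearly optimal. Our main result, in Section 6, is the exact largest advantage of planning over the best fixed defense in security games, for every budget.

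### 1.1. The Security Game

In each round the adversary selects a penalty vector from

$$\mathcal K=\Big\{\ell\in[0,1]^N:\ \sum_j\ell_j\le k\Big\},$$

where $k$ is a positive integer. A bet on option $i$ costs the player $b_i\ell_i-a_i$. Here $a_i$ is the *value* of the option and $b_i>0$ is the cost of being intercepted. The same bet brings the adversary a gain $g_i(\ell)$, which is affine in $\ell$. The game is a *security game* if

$$g_i(\ell)=c_i+d_i\ell_i,\qquad d_i>0 .$$

We call $d_i$ the *interception reward*. This is the standard model of Kiekintveld *et al.* [2]. The payoffs of [1] are obtained for $k=1$, $a_i=c_i=0$ and $b_i=d_i=1$.

The usual solution of a security game is a commitment: the adversary fixes $\ell$, and the player best responds, with ties broken in the adversary's favor. The best gain obtainable in this way is the *Stackelberg value* $\sigma$.

### 1.2. The Hedge Algorithm and Its Opponents

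Freund and Schapire have proposed Hedge in [3]. Anagnostou and Lambrou have studied greedy and rotating adversaries in [1] [4]. Guo and Mu have treated $2\times2$ zero-sum games [5], and Assos, Dagan and Daskalakis have treated zero-sum games in continuous time [6]. In zero-sum games the advantage per round over commitment vanishes with the player's average regret.

Braverman, Mao, Schneider and Weinberg have shown that a seller can keep a constant advantage over a learning buyer [7]. Deng, Schneider and Sivan have expressed the general problem as a control problem, and have shown that the advantage disappears against players with no swap regret [8]. Guruganesh *et al.* have solved the problem for linear contracts [9]. We borrow the continuous time viewpoint from [8], and the idea of first building up an option's score and then spending it from [7] [9].

Brown, Schneider and Vodrahalli have computed the optimum against the most favorable no-regret algorithm, which can exceed the optimum against standard algorithms [10]. Against Hedge itself the general problem is NP-hard to approximate, as shown by Assos, Dagan and Rajaraman [11] and, for mixed strategies, by Su and Vlatakis-Gkaragkounis [12]. We know of no earlier sharp bound for security games.

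### 1.3. Interpretations and Applications

Consider the maritime example of [1], in which a pirate selects one of $N$ sea areas and the navy has $k$ patrols. Let $c_i=0$ and $d_i=1$, so that the gain is the rate of interceptions. If the pirate has many worthwhile areas, every fixed deployment may intercept him at a rate of only $k/N$.

Our main result says that, in suitable games of this kind, planning raises the rate to almost 50% with one patrol, to about 83.8% with two, and to about 94.6% with three. No game permits a larger increase. Our extremal games have very widely spread stakes. If the costs $b_i$ differ by at most a factor $H$, planning multiplies the rate by at most $1+\ln H$, and this factor is also sharp.

## 2. Problem Formulation

**Problem 1.** *Given positive initial weights $w_i^0$ and a Hedge parameter $\beta=e^{-\eta}$, find $\ell^0,\dots,\ell^{T-1}\in\mathcal K$ that maximize*

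$$\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^Np_i^t\,g_i(\ell^t),\qquad\text{where}\quad p_i^t=\frac{w_i^t}{\sum_jw_j^t},\quad w_i^{t+1}=w_i^t\beta^{\,b_i\ell_i^t-a_i}. \tag{1}$$

Throughout the paper the game and the initial weights are fixed, while $T\to\infty$, $\eta\to0$ and $\eta T\to\infty$. This includes the usual choice $\eta\propto T^{-1/2}$. We write $V^-$ and $V^+$ for the lower and upper limits of the maximum of (1).

Adding a constant to all values $a_i$ does not affect Hedge. We therefore normalize them so that

$$\min_{\ell\in\mathcal K}\max_i\,(a_i-b_i\ell_i)=0. \tag{2}$$

An option is *active* if $a_i\ge0$. The game is *generic* if no $a_i$ equals $0$. Put

$$x_i=\max(a_i,0)/b_i,\qquad s=\max_ix_i .$$

A minimizer in (2) dominates $x$ coordinatewise, so $x\in\mathcal K$. By (2), a best response $i$ to any $\ell$ is active and has $\ell_i\le x_i$. Every active option is a best response to $x$. Thus in a security game we recover the known solution [2]

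$$\sigma=\max_{i\text{ active}}(c_i+d_ix_i)=\max_{i\text{ active}}(c_i+r_ia_i),\qquad r_i=d_i/b_i. \tag{3}$$

## 3. Continuous Time

A *plan* is a function $\ell:[0,T]\to\mathcal K$ that is piecewise constant with finitely many pieces. Let $X_j(t)=\int_0^t\ell_j$. Given real *offsets* $z_j$ for the active options, define their *scores* and the top score by

$$S_j(t)=z_j+a_jt-b_jX_j(t),\qquad M(t)=\max_{j\text{ active}}S_j(t).$$

An option that attains $M(t)$ is a *leader*, and $i(t)$ is the leader of least index. The *gain* of the plan is $\int_0^Tg_{i(t)}(\ell(t))\,dt$. Put $\omega=\max_jz_j-\min_jz_j$. Since $X(t)/t\in\mathcal K$, by (2) some active $j$ has $a_jt-b_jX_j(t)\ge0$. Therefore

$$M(t)\ge M(0)-\omega. \tag{4}$$

Constants in $O(\cdot)$ terms do not depend on $T$, $\eta$ or the offsets.

**Lemma 1.** *(a) Suppose that the gain is at most $V_0T+O(\omega)$, uniformly over all plans and offsets for which the leader is unique except at finitely many times. Then $V^+\le V_0$.*

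*(b) For every plan on $[0,1]$, with zero offsets, $V^-\ge\int_0^1\min\{g_i(\ell(t)): i\text{ is a leader at }t\}\,dt$.*

**Proof:** (a) Regard a penalty sequence as a plan, and define $p_i(t)\propto w_i^0\exp(\eta(a_it-b_iX_i(t)))$ for real $t$. Replacing $p^{\lfloor t\rfloor}$ by $p(t)$ changes the total gain by $O(\eta T)$. An inactive option has $p_i(t)=O(e^{\eta a_it})$, so conditioning $p(t)$ on the active options changes the total gain by $O(1/\eta)$.

We now use the well known representation of Hedge as a perturbed leader (see [13]). Take $z_j=(\ln w_j^0+\gamma_j)/\eta$, with independent standard Gumbel variables $\gamma_j$. Then $i(t)$ has the conditioned distribution $p(t)$. Two scores coincide on an interval only if the difference of their offsets takes one of finitely many values. Hence almost surely the leader is unique except at finitely many times. Since $\mathbb E\,\omega=O(1/\eta)$, the total gain against Hedge is at most $V_0T+O(1/\eta+\eta T)$.

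(b) Play $\ell^t=\ell(t/T)$. The cumulative penalties differ from $TX(t/T)$ by a bounded amount. Fix $u\in(0,1)$. Since $\eta T\to\infty$, in round $\lfloor uT\rfloor$ the bet on every option that is not a leader at $u$ tends to zero. Fatou's lemma gives the claim. □

## 4. Games with Equal Values

In this section $k=1$ and all options have the same value $a$, as in [1], but the gains are arbitrary affine functions. By (2), $a=1/\sum_jb_j^{-1}$ and $\sum_jx_j=1$. Let $g_{ij}$ be the gain when the player bets on $i$ and the whole penalty is on $j$, and let $g_{i0}=g_i(0)$.

A *rooted tree*, or arborescence, is a map $\pi$ of the options to themselves that has one fixed point, the root, which is reached from every option by iterating $\pi$. Put

$$A=\max\{g_{ij}:1\le i\le N,\ 0\le j\le N,\ j\ne i\},\qquad B=\max_{\pi\text{ rooted tree}}\ \sum_{j=1}^Nx_j\,g_{\pi(j)j}.$$

The number $B$ and a maximizing tree can be found in polynomial time, by running Edmonds' algorithm [14] for each root.

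**Proposition 1.** *If $k=1$ and all values are equal, then $V^-=V^+=\max(A,B)$ for all affine gains. Binary penalties suffice to approach this value.*

**Proof:** Call $y_j(t)=b_jX_j(t)-z_j$ the *level* of option $j$. Levels never decrease, and the leaders are the options of lowest level.

For the lower bound we use Lemma 1(b) and penalize one option at a time. To obtain $g_{ij}$ with $j\ne i$, raise all options except $i$ to level $\varepsilon$. Then penalize $j$ until the end, or do nothing if $j=0$.

To obtain $B$, take a maximizing tree and list the options as $j_1,\dots,j_N$, with children before parents. Stage $q$ has two steps:

1. Raise $j_q,\dots,j_N$ to level $2q\varepsilon$, except for $\pi(j_q)$, which is raised to level $(2q-1)\varepsilon$.
2. Penalize $j_q$ until its level is $a$.

The total duration is $\sum_ja/b_j=1$. The second step lasts $x_{j_q}-O(\varepsilon)$, and during it $\pi(j_q)$ is the unique leader. Hence the gain is $B-O(\varepsilon)$.

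For the upper bound consider a plan as in Lemma 1(a), and let $\ell_0=1-\sum_{j\ge1}\ell_j$. The gain is $\sum_{j=0}^N\int g_{i(t)j}\,\ell_j\,dt$, and the term $j=0$ is at most $A\int\ell_0\,dt$.

For almost every $\lambda$, each option that crosses level $\lambda$ does so at a single instant, at which the leader is unique. Let $\pi_\lambda(j)$ be the leader when $j$ crosses. Substituting $\lambda=y_j(t)$ gives

$$\int g_{i(t)j}\,\ell_j\,dt=\int_{y_j(0)}^{y_j(T)}g_{\pi_\lambda(j)j}\,\frac{d\lambda}{b_j},\qquad \int\ell_j\,dt=\int_{y_j(0)}^{y_j(T)}\frac{d\lambda}{b_j}.$$

The levels $\lambda\le\max_jy_j(0)$ account for only $O(\omega)$ of the penalty and of the gain. Among the remaining levels, consider first $\lambda>\min_jy_j(T)$. Some option stays below $\lambda$ throughout, so $\pi_\lambda(j)\ne j$. These levels bring at most $A$ per unit of penalty.

Almost every other level is crossed by all options. If $\pi_\lambda(j)\ne j$, then $\pi_\lambda(j)$ crosses later than $j$. If $\pi_\lambda(j)=j$, then $j$ crosses last. Therefore $\pi_\lambda$ is a rooted tree. Since $x_j$ is proportional to $1/b_j$, these levels bring at most $B$ per unit of penalty. The total gain is at most $\max(A,B)\,T+O(\omega)$. □

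For example, let $N=3$, $b_i=1$, $c=(1,0,0)$ and $d=(1,4,1)$. Then $\sigma=4/3$, while the optimum against Hedge is $5/3$. The adversary penalizes option 3 while the player bets on 1, and then penalizes options 1 and 2 while the player bets on 2.

## 5. Rotating Schemes in Security Games

From now on we consider security games with arbitrary values and an arbitrary budget.

### 5.1. Rotating Behavior

In the following scheme the adversary first leaves one option unguarded as a bait. A full unit of penalty then moves once through a list of options.

**Lemma 2.** *Let all $c_i\ge0$. Let $j_0,\dots,j_n$ be distinct options, and let*

$$a_{j_0}=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n>\alpha_{n+1}=0,\qquad\alpha_q\le a_{j_q}.$$

*Suppose that $Z=\sum_qx_{j_q}<1$, and that $k=1$ or $Z+s\le1$. Then*

$$V^-\ge(1-Z)\Big[c_{j_0}+\sum_{q=0}^nr_{j_q}(\alpha_q-\alpha_{q+1})\Big]. \tag{5}$$

**Proof:** By continuity we may assume that the $\alpha_q$ are distinct. Rename $j_q$ as $q$, and put $\xi_q=(a_q-\alpha_q)/b_q\in[0,x_q)$. Define times backwards by

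$$t_{n+1}=1,\qquad t_{q+1}-t_q=x_q-\xi_qt_q .$$

Then $t_q=(t_{q+1}-x_q)/(1-\xi_q)$. By induction $t_{q+1}-x_q\le t_q<t_{q+1}$, so $t_0\ge1-Z$.

The listed option $q$ receives a total penalty $\xi_qt_q$ at a constant rate on $[0,t_0]$, and penalty at rate 1 on $[t_q,t_{q+1}]$. Its total is $x_q$. An unlisted option $j$ is penalized at rate $x_j(k-1)/(k-Z)$ on $[t_0,1]$, and receives the rest of a total $x_j$ at a constant rate on $[0,t_0]$.

We check feasibility. The unlisted $x_j$ sum to at most $k-Z$, so the total rate on $[t_0,1]$ is at most $k$. The total penalty on $[0,t_0]$ is at most

$$Z-(1-t_0)+(k-Z)-(k-1)(1-t_0)=kt_0 .$$

No individual rate on $[0,t_0]$ exceeds 1, because either $k=1$ or $s\le1-Z\le t_0$.

Now take zero offsets. An unlisted option has $X_j(t)\ge x_jt$, since its final rate is at most $x_j$. Its score is never positive. A listed option has $S_q(t)\le\alpha_qt$ for $t\le t_q$, with equality at $t_q$, and $S_q(t)\le0$ for $t\ge t_{q+1}$. As $\xi_0=0$, option 0 is the unique leader on $(0,t_0)$, which brings $c_0t_0$.

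On $[t_q,t_{q+1}]$ all scores other than $S_q$ are at most $\alpha_{q+1}t$, and

$$S_q(t)-\alpha_{q+1}t\ge(\alpha_q-\alpha_{q+1})t_q-b_q(t-t_q).$$

This interval has length at least $(x_q-\xi_q)t_q=\alpha_qt_q/b_q$. Hence $q$ is the unique leader, under full penalty, for a time of at least $(\alpha_q-\alpha_{q+1})t_q/b_q$. All gains are nonnegative and $t_q\ge1-Z$, so Lemma 1(b) gives (5). □

### 5.2. Records and Gaps

To bound arbitrary plans, we charge each interception to the earlier period in which the score was built up. The intervals used for this purpose are those of Riesz's rising sun lemma [15], taken for all slopes at once. Fix a plan on $[0,T]$ and offsets. In this subsection all options mentioned are active.

For $\alpha\ge0$ let

$$G_\alpha(t)=\max_{0\le u\le t}\,(\alpha u-M(u)).$$

Call $t$ an *$\alpha$-record* if the maximum is attained at $u=t$. The $\alpha$-records form a closed set, which grows with $\alpha$. Let $\theta(t)$ be the least $\alpha\ge0$ for which $t$ is an $\alpha$-record.

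Let $\tau_\alpha(t)$ be the last $\alpha$-record in $[0,t]$. It attains the maximum above, so it is a subgradient of the convex function $\alpha\mapsto G_\alpha(t)$. Therefore

$$G_\alpha(t)=G_0(t)+\int_0^\alpha\tau_{\alpha'}(t)\,d\alpha'. \tag{6}$$

For $u\le t$ we have $a_ju-M(u)\le b_jX_j(u)-z_j\le b_jX_j(t)-z_j$. Consequently

$$G_{a_j}(t)\le b_jX_j(t)-z_j,\quad\text{and if $j$ is a leader at $t$, then equality holds and }\theta(t)\le a_j. \tag{7}$$

In particular $\theta\le K$, where $K=\max_ja_j$.

A *gap of slope $\alpha>0$* is a nonempty open interval $I=(u(I),v(I))$ whose endpoints are $\alpha$-records and which contains no $\alpha$-record. Its *finisher* is $f(I)=i(v(I))$. We need two properties of gaps.

First, $\alpha t-M(t)$ has equal values at the two endpoints and smaller values inside. Thus $\alpha=\theta(v(I))\le a_{f(I)}$. Also, every gap contains a breakpoint of the piecewise linear function $M$, so a family of disjoint gaps is finite.

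Second, a gap of slope $\alpha'>\alpha$ contains no $\alpha$-record. Hence two gaps that meet are nested, and the one of smaller slope contains the other.

Define a measure on gaps by

$$\mu(\mathcal A)=\int_0^K\ \sum_{I\in\mathcal A\text{ of slope }\alpha}\frac{1}{b_{f(I)}}\ d\alpha .$$

**Lemma 3.** *There is a function $Q:[0,T]\to[0,1]$ such that, for every bounded measurable $\varphi$,*

$$\int|I|\,\varphi(v(I))\,d\mu(I)=\int_0^T\varphi(t)Q(t)\,dt, \tag{8}$$

*and the gain of the plan equals*

$$\int_0^T\big[c_{i(t)}+r_{i(t)}(a_{i(t)}-\theta(t))\big]dt+\int_0^Td_{i(t)}Q(t)\,dt+O(\omega). \tag{9}$$

**Proof:** The gaps of slope $\alpha$ that end by time $t$ have total length $\tau_\alpha(t)-|\{u\in[0,t]:\theta(u)\le\alpha\}|$. Integrate over $\alpha\in(0,K)$. Using (6), $G_K(t)=Kt-M(t)$ and $G_0(0)=-M(0)$, we obtain

$$Kt-M(t)-G_0(t)-\int_0^t(K-\theta)=\int_0^t(\theta-M'-G_0').$$

So the measure that places mass $|I|\,d\alpha$ at the right end of each gap has density $\theta-M'-G_0'$, which is therefore nonnegative. This proves (8) with $Q=(\theta-M'-G_0')/b_{i(t)}$.

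Write $i=i(t)$. Almost everywhere $M'=a_i-b_i\ell_i$, that is,

$$\ell_i=\frac{a_i-\theta}{b_i}+Q+\frac{G_0'}{b_i}.$$

All three terms are nonnegative, so $Q\le1$ almost everywhere. By (4), $\int_0^TG_0'=M(0)-\min M\le\omega$. Multiplying by $d_i$, adding $c_i$ and integrating gives (9). □

### 5.3. Near Optimality of the Rotating Behavior

For $0\le\alpha\le K$ define

$$r(\alpha)=\max\{r_j:a_j\ge\alpha\},\qquad R(\alpha)=\int_0^\alpha r,\qquad U=\max_{i\text{ active}}\big(c_i+R(a_i)\big).$$

In (3) commitment collects a rectangle $r_ia_i$ under the graph of $r$. In $U$ the rectangle is replaced by the whole area over $[0,a_i]$. Let $H$ be the ratio of the largest to the smallest $r_i$ among active options.

**Proposition 2.** *In every security game $V^+\le U$. If all $c_i\ge0$, then $U\le(1+\ln H)\sigma$. If in addition the game is generic, then $V^-\ge\sigma$ and*

$$V^-\ge\big(1-2s-2\sqrt{s\ln H}\big)\,U\quad\text{for every }k, \tag{10}$$

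$$V^-\ge U/6\quad\text{for }k=1. \tag{11}$$

**Proof:** The finisher of a gap of slope $\alpha$ has $r_{f(I)}\le r(\alpha)$, and $\theta>\alpha$ inside the gap. By (8),

$$\int_0^Td_{i(t)}Q\,dt\le\int_0^Kr(\alpha)\,|\{t:\theta(t)>\alpha\}|\,d\alpha=\int_0^TR(\theta(t))\,dt .$$

Moreover $r_i(a_i-\theta)\le R(a_i)-R(\theta)$ whenever $\theta\le a_i$. Thus (9) is at most $UT+O(\omega)$, and Lemma 1(a) gives $V^+\le U$.

Let all $c_i\ge0$. Then (3) gives $\alpha\,r(\alpha)\le\sigma$, so

$$R(a_i)-r_ia_i=\int_{r_i}^{Hr_i}|\{\alpha\in[0,a_i]:r(\alpha)>y\}|\,dy\le\int_{r_i}^{Hr_i}\frac\sigma y\,dy=\sigma\ln H .$$

Hence $U\le(1+\ln H)\sigma$.

Now let the game be generic. Playing $x$ constantly, with one active coordinate slightly reduced, makes that option the unique leader. This gives $V^-\ge\sigma$.

For (10) we may assume that its factor is positive and that $H>1$, since $U=\sigma$ when $H=1$. Put $\varepsilon=\sqrt{s\ln H}$. Let $j_0$ attain $U$, and let $\alpha_0=a_{j_0}$. Given $j_q$, let $j_{q+1}$ have the largest value among the active options with $r_j>e^\varepsilon r_{j_q}$, and put $\alpha_{q+1}=\min(\alpha_q,a_{j_{q+1}})$. If there is no such option, put $n=q$ and $\alpha_{n+1}=0$.

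On $(\alpha_{q+1},\alpha_q)$ we have $r(\alpha)\le e^\varepsilon r_{j_q}$. The bracket in (5) is therefore at least $e^{-\varepsilon}U$. Also $n\le(\ln H)/\varepsilon$, so $Z\le s(n+1)\le s+\varepsilon$ and $Z+s<1$. Lemma 2 gives $V^-\ge(1-s-\varepsilon)e^{-\varepsilon}U$, which implies (10).

For (11), let $j_0,\dots,j_n$ define the steps of $r$. That is, their values $\alpha_q=a_{j_q}$ decrease from $\alpha_0=K$, and $r=r_{j_q}$ on $(\alpha_{q+1},\alpha_q]$, with $\alpha_{n+1}=0$. Let $W_q$ be the area of step $q$. Since $\sum_jx_j\le1$, there is an index $p$ with

$$\sum_{q<p}x_{j_q}\le\tfrac12,\qquad\sum_{q>p}x_{j_q}\le\tfrac12 .$$

Lemma 2, applied to each of these two lists that is nonempty, gives $\sum_{q<p}W_q\le2V^-$ and $\sum_{q>p}W_q\le2V^-$. By (3), $W_p\le\sigma$, and $c_i\le\sigma$ for active $i$. Hence $U\le2\sigma+4V^-\le6V^-$. □

Thus, for generic games with nonnegative gains, the area formula is asymptotically exact when $s(1+\ln H)\to0$, and one rotation is asymptotically optimal.

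The factor $1+\ln H$ cannot be improved. Take $k=1$, $a_j=H^{(j-1)/(N-1)}$, $b_j=Na_j$, $c_j=0$ and $d_j=1$. Then $s=\sigma=1/N$ and $U/\sigma=1+(N-1)(1-H^{-1/(N-1)})$. By (10), $V^-/\sigma\to1+\ln H$ as $N\to\infty$.

## 6. The Largest Advantage over Commitment

When $H$ is unrestricted, the adversary can run out of time and budget before collecting the whole area. We now find the resulting limit. Let $\zeta$ be the largest root of $\zeta=1-e^{-k\zeta}$, and put

$$\rho(k)=\zeta+\frac k2(1-\zeta)^2 .$$

Then $\rho(1)=1/2$, $\rho(2)\approx0.838$ and $\rho(3)\approx0.946$. The number $1-\rho(k)$ is also the limiting number of components per vertex in a random graph of mean degree $k$ [16], although we do not use this fact.

**Proposition 3.** *In every security game with budget $k$,*

$$V^+\le\sigma+\rho(k)\max_id_i .$$

*For every $k$ and every $\delta>0$ there is a generic security game with all $c_i=0$ and $d_i=1$, in which $\sigma<\delta$ and $V^->\rho(k)-\delta$.*

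### 6.1. The Upper Bound

Fix a plan and offsets as in Section 5.2. Define

$$m(t)=\mu\{I:t\in I\},\qquad h(y)=|\{t\in[0,T]:m(t)>y\}| .$$

By (8), $\int_0^TQ=\int_0^Tm=\int_0^\infty h$. The first integrand in (9) is at most $\sigma$. By Lemma 1(a), it therefore suffices to prove

$$\int_0^\infty h(y)\,dy\le\rho(k)\,T. \tag{12}$$

We derive this from two inequalities. The first expresses that interceptions take time. The second expresses that an option, once pushed down, must be kept down while the next ones are dealt with.

**Lemma 4.** *For every $y>0$,*

$$h(y)+\int_0^yh\le T, \tag{13}$$

$$h(y)\le\max(1-y/k,\,0)\,T. \tag{14}$$

**Proof:** The *depth* of a gap is the $\mu$-measure of the set of gaps that contain it.

Fix $t$. The gaps that contain $t$ form a chain, with at most one gap of each slope. If $t$ lies in a gap of slope $\alpha$, then it lies in a gap of every slope $\alpha'\in(\alpha,\theta(t))$, because the two endpoints are $\alpha'$-records and $t$ is not. So the slopes in the chain form an interval. On this interval the depth is a continuous, strictly increasing function of the slope, with limits $0$ and $m(t)$. Consequently

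$$\mu\{I: t\in I,\ I\text{ has depth}<y\}=\min(y,m(t)). \tag{15}$$

Furthermore, $t$ lies in at most one gap of depth $y$, and in exactly one if $m(t)>y$.

The gaps of depth $y$ are thus disjoint and finite in number. List them in time order as $I_n=(u_n,v_n)$, and let $\Lambda=\sum_n|I_n|$, so that $\Lambda\ge h(y)$. Call a gap *shallow* if its depth is less than $y$. A shallow gap that meets $I_n$ contains it. By (15), the shallow gaps that contain $I_n$ have measure exactly $y$.

No shallow gap ends inside any $I_n$. Using (15), (8) and $Q\le1$, we get

$$\int_0^yh=\int_0^T\min(y,m(t))\,dt=\int_{\text{shallow}}|I|\,d\mu\le\int_{[0,T]\setminus\bigcup I_n}Q\le T-\Lambda .$$

This proves (13).

For (14), let $\mathcal C_n$ consist of the shallow gaps that contain $I_n$ and no later member of the list. Let $e_n$ be the supremum of their right ends, or $v_n$ if $\mathcal C_n$ is empty. These gaps do not meet $I_{n+1}$, so the intervals $[u_n,e_n]$ do not overlap. Their total length $E$ is at most $T$.

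If $I\in\mathcal C_n$ has slope $\alpha$, then $e_n$ is an $\alpha$-record. Indeed, a member of $\mathcal C_n$ that ends later than $I$ has a smaller slope, so its right end is an $\alpha$-record, and the $\alpha$-records form a closed set.

We now bound the penalty spent in $[v_n,e_n]$ from below. Let $j$ be the finisher of some gaps in $\mathcal C_n$, and let $t_j\in[v_n,e_n]$ be the infimum of their right ends. By continuity, $j$ is a leader at $t_j$. By (7) and (6),

$$b_j\big(X_j(e_n)-X_j(t_j)\big)\ge G_{a_j}(e_n)-G_{a_j}(t_j)\ge\int_0^{a_j}\big(\tau_\alpha(e_n)-\tau_\alpha(t_j)\big)\,d\alpha .$$

The integrand is nonnegative. Suppose that $\alpha$ is the slope of a gap $I\in\mathcal C_n$ with finisher $j$. Then $\alpha\le a_j$ and $\tau_\alpha(e_n)=e_n$. Apart from at most one such gap, which ends exactly at $t_j$, we also have $t_j\in I$, so $\tau_\alpha(t_j)=u(I)$. Divide by $b_j$, sum over $j$, and use the budget constraint:

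$$k(e_n-v_n)\ge\int_{\mathcal C_n}\big(e_n-u(I)\big)\,d\mu(I). \tag{16}$$

For $I\in\mathcal C_n$, the interval $[u(I),e_n]$ contains $[u_p,e_p]$ whenever $I\supseteq I_p$. Hence

$$e_n-u(I)\ge\sum_{p:\ I_p\subseteq I}(e_p-u_p).$$

Each shallow gap that contains $I_p$ belongs to exactly one $\mathcal C_n$, and these gaps have measure $y$. Summing (16) over $n$ therefore gives $k(E-\Lambda)\ge yE$. Thus $\Lambda\le(1-y/k)E$, which implies (14). □

Let $F(y)=\int_0^yh$. By (13), $(e^yF)'\le Te^y$ almost everywhere, so $F(y)\le T(1-e^{-y})$. Together with (14), this gives

$$\int_0^\infty h\le T\Big[1-e^{-y}+\frac{(k-y)^2}{2k}\Big]\qquad(0\le y\le k).$$

The choice $y=k\zeta$ yields (12), and proves the first part of Proposition 3.

### 6.2. A Scheme That Approaches the Bound

The timetable of the scheme is given by

$$\psi(u)=\min\{u,\ e^{-k(1-u)}\},\qquad0\le u\le1 .$$

Put $u_*=1-\zeta$. On $[0,1]$, the convex function $e^{-kw}-1+w$ is nonpositive exactly for $w\le\zeta$. Thus $\psi$ is linear on $[0,u_*]$ and exponential on $[u_*,1]$, and

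$$k\int_0^1\psi=\frac k2u_*^2+1-e^{-k\zeta}=\rho(k). \tag{17}$$

The derivative of that convex function at $\zeta$ is nonnegative, which means $ku_*\le1$. For $0\le u<u'\le1$ we claim that

$$\psi(u)\le e^{-k(u'-u)}\psi(u'),\qquad\psi(u)\le(1-u'+u)\,\psi(u'). \tag{18}$$

The first inequality holds because $(\ln\psi)'\ge k$ on both pieces. The second is immediate if $u'\le u_*$. If $u\ge u_*$, it follows from the first, since $u'-u\le\zeta$. If $u<u_*<u'$, it is affine in $u$ on $[0,u_*]$ and holds at both ends of that interval.

Fix a large integer $n$ and a small $\varepsilon>0$. Take $N=k(n+k)$ options, with

$$a_j=\varepsilon^j,\qquad b_j=(n+k)a_j,\qquad c_j=0,\qquad d_j=1 .$$

Then (2) holds, and every $x_j$ equals $\sigma=1/(n+k)$. Put $\kappa=k\sigma$ and $t_q=\psi(q/n)$. For $q=0,\dots,n-1$, *batch* $q$ consists of the options $qk+1,\dots,qk+k$. The remaining options are never penalized.

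We describe the penalties of batch $q$ as jobs for a machine of speed $k$:

- a *first job* of size $\kappa t_{q+1}$, to be done within $[t_q,t_{q+1}]$;
- for each $p$ with $q<p<n$, a *later job* of size $\kappa(t_{p+1}-t_p)$, to be done within $[t_{q+1},t_{p+1}]$.

We use the classical criterion for preemptive scheduling on one machine [17]. A schedule exists if, for every interval from a release time to a deadline, the jobs whose windows lie in it have total size at most the speed times its length.

For $[t_p,t_{p'}]$, each of the batches $p,\dots,p'-1$ contributes $\kappa t_{p'}$. Batch $p-1$, if present, contributes $\kappa(t_{p'}-t_p)$, and no other batch contributes. By the second inequality in (18), the total is at most

$$\kappa\big[(p'-p)t_{p'}+t_{p'}-t_p\big]\le\kappa(n+1)(t_{p'}-t_p)\le k(t_{p'}-t_p).$$

So a schedule exists. By averaging, we may run each job at a constant rate on each interval $[t_p,t_{p+1}]$.

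Share the later jobs of a batch equally among its $k$ options, so that none receives a rate above 1. The first job also runs at a rate of at most 1, since (18) gives $t_q\le e^{-k/n}t_{q+1}\le(1-\kappa)t_{q+1}$. Give the first job to the options of the batch in turn, in order of index, so that each receives $\sigma t_{q+1}$. This defines a plan on $[0,1]$.

After its turn, option $j$ always has $X_j(t)\ge\sigma t$. This is clear up to $t_{q+1}$. Afterwards it holds at all the times $t_p$, and $X_j$ is linear between them. With zero offsets, the score $S_j=a_j(t-X_j/\sigma)$ is therefore never again positive.

During the turn of an option $j$ of batch $q$, all earlier options thus have nonpositive scores, and all later options have scores at most $\varepsilon a_jt$. Hence $j$ is the unique leader as long as $X_j<(1-\varepsilon)\sigma t_q$, and all of this penalty is gained by the adversary. By Lemma 1(b),

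$$V^-\ge(1-\varepsilon)\,\frac{k}{n+k}\sum_{q=0}^{n-1}\psi(q/n).$$

By (17), the right side tends to $\rho(k)$ as $n\to\infty$ and $\varepsilon\to0$, while $\sigma\to0$. This completes the proof of Proposition 3. □

## 7. Conclusion

We have analyzed a budgeted adversary of Hedge whose gains differ from the player's losses, in the limit $\eta\to0$, $\eta T\to\infty$. In security games the supremum of the advantage over commitment is exactly $\rho(k)$ times the largest interception reward. With nonnegative gains the advantage is at most a factor $1+\ln H$, which is also sharp. In generic games with nonnegative gains, an area formula gives the optimum within a factor of 6 for a unit budget, and asymptotically exactly when $s(1+\ln H)\to0$. For equal values and a unit budget, the optimum is determined exactly through an arborescence problem. Whether the exact optimum of an individual security game with unequal values can be computed efficiently remains open.
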